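# The Price of Transparency in Incentive-Aware Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommender systems induce self-interested users to explore by withholding what earlier users experienced. Many platforms, however, publish every rating. We study the transparent mechanisms of Dai, Xu, Qi, and Jordan, in which all past ratings are public and only the products ("arms") that earned them stay hidden. For Bayesian users and arbitrary priors, we determine the minimax regret up to logarithmic factors. The answer depends on the rating scale. With $m$ arms, $T$ users, and exact incentive compatibility, it is $m\sqrt T$ for two-valued ratings and $\sqrt m\,T^{3/4}$ for any scale with three or more values. These rates require only a small chance that the platform has researched its products in advance, and they cannot be improved even if that chance is one half. The optimal policy explores covertly, so that the ratings reveal almost nothing about how much the platform knows. We also determine the effect of slack in the incentive constraint, and extend the policy to private opportunity costs.

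## 1 Introduction

An online marketplace learns about a product only when someone tries it, and each user would prefer that someone else did. The theory of incentivized exploration resolves this conflict through secrecy. The platform, or *designer*, keeps past feedback to itself. A user who is offered an unfamiliar product cannot tell an experiment from a discovery, and therefore accepts.

This much secrecy is often unavailable, because ratings are posted in public. Dai et al. (2024) proposed a middle course. Their *transparent* mechanisms disclose the reward history but not the arms behind it, as when diners can read a restaurant's scores without knowing which dishes were served. In their incentive analysis, an agent values an unexplored arm at the historical average reward. A Bayesian agent can extract more from the record. The ratings tell her whether the designer has found anything, and once she knows that, she can recognize an experiment. The designer's credibility is thus used up by the recommendations that rely on it.

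In this paper, we determine how much welfare this costs. Suppose the best known arm is $\Delta$ short of optimal. Finding a better one takes about $m/\Delta^2$ trials. Running trials in a fraction $\phi$ of the rounds shifts the distribution of ratings, and the shift goes unnoticed for $T$ rounds only if it is at most about $1/\sqrt T$. We consider two kinds of rating scale.

On a two-valued scale, arms with similar means have similar rating distributions. The shift is $\phi\Delta$, so the designer can hide $\sqrt T/\Delta$ trials. This suggests $\Delta\approx m/\sqrt T$ and regret $m\sqrt T$.

On a richer scale, arms with the same mean can look different, since one may divide opinion more than another. The shift is then of order $\phi$, and only $\sqrt T$ trials can be hidden. This suggests $\Delta\approx\sqrt m\,T^{-1/4}$ and regret $\sqrt m\,T^{3/4}$.

We prove that both rates are correct. The results apply where outcomes are public and the choices behind them are not, as for a delivery service that publishes its reviews but not its courier assignments. In such markets, a five-star scale has polynomially larger worst-case regret than a like/dislike button.

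### 1.1 Related Work

*Incentivized Exploration.* The field began with Kremer et al. (2014) and Che and Hörner (2018). Mansour et al. (2020) hide rare exploration within exploitation. Sellke and Slivkins (2021) show that the probability of exploration can grow geometrically. They also show that Thompson sampling is incentive compatible after a warm start, which Kalvit et al. (2024) extend to correlated priors. Ramalingam et al. (2026) remove the common prior. We borrow geometric growth and posterior sampling from this literature. Its guarantees, however, are for agents who do not see past rewards.

*Disclosure and Social Learning.* Disclosing the full history can stop learning (Banihashem et al., 2023). Positive results are known when the designer chooses which subhistories to show (Immorlica et al., 2020), and for deterministic rewards when agents observe their neighbors (Bahar et al., 2016). Chakarov et al. (2026) study external information, also with deterministic rewards. The closest work is Dai et al. (2024). Given a known arm that beats the opportunity cost by $\lambda$, their policy has regret $\tilde O(\sqrt{mT})$ plus a sampling phase of at least $m/\lambda^2$ rounds. We know of no earlier characterization of regret for Bayesian agents who see every rating but not the arms.

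*Covertness and Reputation.* The limit of $\sqrt T$ hidden actions is the square-root law of covert communication (Bash et al., 2013). Chang and Bloch (2023) and Vurankaya et al. (2025) study best-arm identification under imposed detectability constraints. Here no such constraint is imposed: we derive it from the agents' incentives. That using information reveals it is the theme of Aumann and Maschler (1995), and our lower bound uses the relative-entropy argument of Gossner (2011). Our chain of overlapping pools resembles the contagion argument of Rubinstein (1989).

### 1.2 Our Contributions

- *Minimax Regret.* Under exact incentive compatibility, with a positive probability of background learning, we obtain the rates below. They hold up to logarithmic factors and are capped at $T$. The middle rows are the main result, and the outer rows are benchmarks.

| Public record | Minimax regret |
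|---|---|
| Nothing | $\sqrt{mT}$ |
| All ratings, two-valued scale | $m\sqrt T$ |
| All ratings, three or more values | $\sqrt m\,T^{3/4}$ |
| All ratings and arms | $T$ |

- *A Covert Policy.* Our policy works for every prior, however correlated, and its regret bound has no prior-dependent constants. It is incentive compatible even if each agent sees her recommended arm and may take any other.
- *A Lower Bound for All Policies.* The lower bound needs only the weak requirement that following the designer be no worse than an outside option.
- *Private Opportunity Costs.* The same rates hold for arbitrary unknown costs, provided a constant fraction of agents would accept a known arm.

Section 2 presents the model, and Section 3 gives the policy and the two regret bounds. Section 4 treats the benchmarks and states the complete minimax rate. Section 5 covers private costs, and Section 6 discusses limitations. Proofs are in the Appendix.

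## 2 Model

### 2.1 Interaction Protocol

There are $m\ge2$ arms, $\mathcal A=\{1,\dots,m\}$. The rating scale $\mathcal X\subset[0,1]$ has $r\geq 2$ values, including $0$ and $1$. A state $\theta=(\nu_1,\dots,\nu_m)$ gives each arm a distribution on $\mathcal X$. Write $\mu_i=\mu_i(\theta)$ for its mean, $\mu^*=\max_i\mu_i$, and $g_i=\mu^*-\mu_i$. For a distribution $q$ on arms, let $g_q=\sum_iq_ig_i$ and $\nu_q=\sum_iq_i\nu_i$.

Fix $\kappa\in(0,1/(2r)]$. For $\eta\in[0,1]$, let $\Theta_\eta$ be the set of states with

$$\nu_i(x)\ge\kappa,\qquad |\nu_i(x)-\nu_j(x)|\le|\mu_i-\mu_j|+\eta,\qquad\forall i,j,x.\tag{1}$$

Thus $\eta$ measures how different two equally good arms can look. When $r=2$, the second condition holds automatically with $\eta=0$, and we always take $\eta=0$. When $r\ge3$, the choice $\eta=1$ imposes no restriction.

The state is drawn from a common prior $\Pi$ on $\Theta_\eta$, and the designer commits to a policy. In round $t\le T$, she recommends an arm $I_t$ to agent $t$. The agent pulls it and receives a reward $X_t\sim\nu_{I_t}$, which is also her rating. The designer's data are $D_t=(I_s,X_s)_{s<t}$.

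### 2.2 Agent's Incentive

Agent $t$ sees the *record* $\mathcal E_t=(X_1,\dots,X_{t-1})$. For a slack $\lambda\in[0,1]$, we require

$$\mathbb E[\mu_{f(I_t)}-\mu_{I_t}\mid\mathcal E_t]\le\lambda\quad\text{almost surely, for all } t \text{ and all } f:\mathcal A\to\mathcal A.\tag{2}$$

For $\lambda=0$, this is exact Bayesian incentive compatibility given the record.

Suppose $\mu_1$ is known and agents have opportunity cost $c_*=\mu_1-\lambda$. Taking $f\equiv1$ gives

$$\mathbb E[\mu_{I_t}\mid\mathcal E_t]\ge c_*.\tag{3}$$

This is the constraint of Dai et al. (2024) for a Bayesian agent who is not told the arm's identity. Such an agent learns nothing beyond the record, so she may return any number of times. Our policies satisfy (2), while our lower bounds use only (3).

### 2.3 Background Learning

With probability $\epsilon\in[0,1/2]$, independently of $\theta$, the designer privately learns $\theta$ before round 1. This is a one-time version of the background learning in Che and Hörner (2018).

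We assume $\max\{\epsilon,\lambda\}>0$, since otherwise regret can be linear. Indeed, suppose arm 1 has a known distribution and the uniquely highest prior mean. If $\epsilon=\lambda=0$, induction on $t$ shows that no other arm is ever recommended.

### 2.4 Designer's Objective

The Bayesian regret and the minimax regret are

$$R_T=\sum_{t=1}^T\mathbb E[\mu^*-\mu_{I_t}],\qquad R_T^\dagger=\sup_{\Pi}\ \inf_{\text{policies satisfying (2)}}R_T.$$

The notation $\tilde O,\tilde\Theta$ hides constants depending on $r$ and $\kappa$, and powers of $\log(mT/\max\{\epsilon,\lambda\})$. The letter $C$ denotes absolute constants.

## 3 Optimal Policy Under Public Ratings

### 3.1 Covert Recommendation Policy

The *covert recommendation policy* (CRP) gives the designer a secret rank. The highest rank is very unlikely and knows the state. Each rank occasionally makes a special recommendation, called a *probe*, which is pooled with the probes of a neighboring rank. Credibility passes down this chain as the ranks learn. All other rounds use a *cover* recommendation that does not depend on the rank.

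The parameters are

$$L=\Big\lceil\log_2\frac{2mT^2}{\max\{\epsilon,\lambda\}}\Big\rceil,\qquad H=25mL^2,\qquad\beta=\frac{40\sqrt L}{\kappa},\qquad B=7LH\beta^2.$$

Time is divided into epochs of lengths $1,2,4,\dots$, with the last cut off at $T$. In describing one epoch, we write $n\le T$ for its nominal length and $\Pi$ for the posterior given the data of earlier epochs. We restart $t$, $D_t$, and $\mathcal E_t$ at the beginning of the epoch.

> **Algorithm 1: One epoch of CRP**
>
> **Step 1 (Rank).** Draw $K\in\{0,\dots,L\}$ with probabilities $\alpha_k\propto2^{-k}$.
>
> For $t=1,\dots,n$:
>
> **Step 2 (Sampling).** If $K<L$, draw $\tilde\theta_t\sim\Pi(\cdot\mid D_t)$. If $K=L$, set $\tilde\theta_t=\theta$.
>
> **Step 3 (Probe).** Draw a label $s\in[0,L]$ from the sub-probability density $p_{K,t}$ in (6), and recommend the arm $a_t(s)$ in (5). Both are evaluated at $(\tilde\theta_t,\mathcal E_t)$.
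>
> **Step 4 (Cover).** If no label was drawn, recommend an arm drawn from the distribution $q_t(\mathcal E_t)$ in (7).

Let $\mathbb P_k$ be the law of the epoch given $K=k$, and let $\mathbb P=\sum_k\alpha_k\mathbb P_k$. Let $\mathbb Q$ be the law of an epoch without probes, in which $\theta\sim\Pi$ and $X_t\sim\nu_{q_t}$. We define the ingredients by induction on $t$.

For a state $\vartheta$ and a record $z$, the earlier rounds determine

$$\Lambda_{k,t}=\frac{\mathbb P_k(\mathcal E_t=z\mid\theta=\vartheta)}{\mathbb Q(\mathcal E_t=z\mid\theta=\vartheta)},\qquad M^i_{k,t}=\mathbb E_k[\mu_i(\theta)\mid\tilde\theta_t=\vartheta,\ \mathcal E_t=z].\tag{4}$$

Note that $M^i_{L,t}=\mu_i(\vartheta)$. Let $G_t$ be the set of pairs $(\vartheta,z)$ with $\Lambda_{k,t}\in[1/2,2]$ for every $k$. On $G_t$, the record says little about the rank.

The label $s$ specifies a pool of two adjacent ranks. Its weights and its best arm are

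$$w_k(s)=\cos^2\!\Big(\frac{\pi(s-k)}2\Big)\mathbf 1\{|s-k|\le1\},\qquad a_t(s)=\arg\max_i\sum_kw_k(s)M^i_{k,t},\tag{5}$$

with ties broken by index. The weights sum to one on $[0,L]$, and $\int w_k\le1$. The probe density is

$$p_{k,t}(s)=\mathbf 1_{G_t}\frac{2^{k-s}w_k(s)\phi_t(s)}{\Lambda_{k,t}},\qquad \frac1{\phi_t(s)}=B+\beta\sqrt n\,\big(g_{a_t(s)}(\vartheta)+g_{q_t}(\vartheta)+\eta\big).\tag{6}$$

Since $p_{k,t}\le4w_k\phi_t$, a probe has probability at most $4/B\le1/2$. Probes are rarer when the sampled state predicts that they would be conspicuous. In particular, even rank $L$ mostly refrains from using what it knows.

Finally, for each record $z$, the cover distribution satisfies

$$\operatorname{supp}q_t(z)\subseteq\arg\max_i\ \mathbb E[\mu_i\mathbf 1\{\text{no probe at }t\}\mid\mathcal E_t=z].\tag{7}$$

These expectations depend continuously on $q_t(z)$ through (6). Hence a solution exists by Kakutani's fixed-point theorem.

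It remains to implement rank $L$. There are two cases.

*Case $\epsilon\ge\lambda$.* Draw the ranks of all epochs independently. Some rank equals $L$ with probability at most $T2^{-L}\le\epsilon$. We can therefore couple the ranks with background learning so that this happens only when the designer knows $\theta$. After an epoch of rank $L$, she always recommends a best arm.

*Case $\lambda>\epsilon$.* In each epoch, draw $K$ conditionally on $K<L$, leaving the functions in (4)–(7) unchanged. Monitor the odds

$$O_t=\frac{\alpha_L\mathbb P_L(\mathcal E_t=z)}{\sum_{k<L}\alpha_k\mathbb P_k(\mathcal E_t=z)}$$

at the observed record $z$. Once $O_t>\lambda/T$, finish the epoch greedily, recommending an arm with the highest posterior mean given all data.

### 3.2 Incentive Guarantee

Return to counting rounds from the start of the game. Let $\mathcal F_t$ be generated by all ratings before round $t$ and all arms pulled in completed epochs.

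**Theorem 1.** *For every prior, round $t$, and map $f$, CRP satisfies $\mathbb E[\mu_{f(I_t)}-\mu_{I_t}\mid\mathcal F_t]\le\lambda/T$. In particular, it satisfies (2).*

The designer may therefore publish the arms as well, once their epoch has ended.

### 3.3 Regret Analysis

For $n>0$, let

$$\delta_n=\frac{L^2H\beta}{\sqrt n}=\frac{1000\,L^{9/2}m}{\kappa\sqrt n},\qquad\psi(n)=\delta_n+\sqrt{\eta\delta_n}.$$

**Theorem 2.** *For every prior on $\Theta_\eta$, CRP satisfies*

$$R_T\le CT\psi(T)=\tilde O\big(m\sqrt T+\sqrt{\eta m}\,T^{3/4}\big).$$

Next we give the lower bound. With the convention $m/0=\infty$, define

$$\Phi=\min\Big\{T,\ \ \sqrt{mT}+\frac m\lambda,\ \ m\sqrt T+\sqrt{\eta m}\,T^{3/4}\Big\}.$$

**Theorem 3.** *For all parameters of the model, there is a prior on $\Theta_\eta$ with known $\mu_1$ under which every policy satisfying (3) has $R_T\ge\Phi/(Cr)$.*

Additional messages do not avoid this bound, because averaging over them gives (3). Nor does it help to let agents decline. Replacing each declined recommendation by a pull of arm 1 only garbles the record, and gives a policy that satisfies (3) with no larger regret.

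## 4 Benchmark Disclosure Policies

### 4.1 Benchmark Policies

Under *no disclosure*, the record is empty. Under *full disclosure*, it is $D_t$. We include these benchmarks for comparison and do not claim their rates as new. The second has the form familiar from conservative bandits (Wu et al., 2016).

**Theorem 4.** *The minimax regret is $\tilde\Theta(\min\{T,\sqrt{mT}\})$ under no disclosure, and $\tilde\Theta(\min\{T,\sqrt{mT}+m/\lambda\})$ under full disclosure.*

The proof also shows why (1) asks for full support. If $r\ge3$ and some rating may be impossible for the known arm, publishing ratings is as costly as full disclosure.

### 4.2 The Role of Transparency

A policy that satisfies (2) under full disclosure also satisfies it under public ratings. Theorems 1–4 therefore give the complete rate.

**Corollary 5.** *Under public ratings,*

$$R_T^\dagger=\tilde\Theta\Big(\min\Big\{T,\ \ \sqrt{mT}+\frac m\lambda,\ \ m\sqrt T+\sqrt{\eta m}\,T^{3/4}\Big\}\Big).$$

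When the slack is large, the designer can explore openly, and hiding the arms brings no gain. When it is small, the cold-start problem is severe, and hiding the arms makes the dependence on $1/\lambda$ polylogarithmic. The transition occurs at $\lambda\approx T^{-1/2}$ for two-valued ratings and at $\lambda\approx\sqrt m\,T^{-3/4}$ for richer scales.

## 5 Optimal Policy Under Private Opportunity Costs

Now let agent $t$ have an arbitrary fixed cost $c_t$, unknown to the designer. The agent is not told the recommended arm. She accepts ($y_t=1$) if its expected reward, given the ratings so far, is at least $c_t$. Otherwise she declines ($y_t=0$) and leaves no rating. These decisions may be public, since they reveal nothing about the state beyond the ratings.

The designer runs CRP with $\epsilon=0$ and $\lambda>0$, and repeats each recommendation until someone accepts it.

**Theorem 6.** *Suppose $\mu_1$ is known. Suppose that for some $\rho\in(0,1]$ and every $t$, at least $\lfloor\rho t\rfloor$ of the first $t$ agents have cost at most $\mu_1-\lambda$. Then*

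$$\sum_{t=1}^T\mathbb E\big[(\mu^*-c_t)_+-(\mu_{I_t}-c_t)y_t\big]\le CT\psi(\rho T)=\tilde O\Big(m\sqrt{T/\rho}+\sqrt{\eta m}\,\rho^{-1/4}T^{3/4}\Big).$$

The benchmark gives each agent her best choice under full information. The policy does not need to know $\rho$. For constant $\rho$ and $\lambda\le1/T$, Theorem 3 shows that the rate is optimal. Here transparency also helps the designer, because the average rating tells each agent whether the platform is worth her cost.

## 6 Discussion

Incentivized exploration survives the publication of every rating, at a polynomial cost in regret. The cost is a factor of $\sqrt m$ for two-valued ratings and a factor of $T^{1/4}$ for richer scales.

The results have limitations. They concern worst-case priors, and the hard prior depends on $T$. They assume a common prior and commitment. CRP uses exact posteriors and fixed points, and we make no claim of computational efficiency. We have not optimized the logarithmic factors or imposed the ex-post fairness criterion of Dai et al. (2024). An efficient covert policy is a natural next goal.

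## Appendix A: Technical Proofs

### A.1 Proof of Theorem 1

Consider one epoch of Algorithm 1. For every $k$,

$$(D_t,\tilde\theta_t)\text{ and }(D_t,\theta)\text{ have the same law under }\mathbb P_k.\tag{8}$$

This is trivial for $k=L$. For $k<L$, arms are chosen from the data and independent randomness, so $\Pi(\cdot\mid D_t)$ is the conditional law of $\theta$. It follows that, under $\mathbb P_k$, the pair $(\tilde\theta_t,\mathcal E_t)$ has density $\Lambda_{k,t}$ with respect to the $\mathbb Q$-law of $(\theta,\mathcal E_t)$.

The joint density of rank $k$, pair $(\vartheta,z)$, and a probe with label $s$ is therefore

$$\alpha_k\Lambda_{k,t}\,p_{k,t}(s)=\alpha_02^{-s}\mathbf 1_{G_t}\phi_t(s)\,w_k(s).$$

So given $(\vartheta,z,s)$, the rank has distribution $w_k(s)$. The probe uses only $(K,\tilde\theta_t,\mathcal E_t)$ and fresh randomness. Hence the conditional mean of $\mu_i$ is $\sum_kw_k(s)M^i_{k,t}$, which $a_t(s)$ maximizes. Given the record and no probe, the cover arm is optimal by (7). Averaging gives

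$$\mathbb E[\mu_{f(I_t)}-\mu_{I_t}\mid\mathcal E_t]\le0\quad\text{under }\mathbb P.\tag{9}$$

Suppose $\epsilon\ge\lambda$. If an earlier epoch had rank $L$, a best arm is recommended. Otherwise, conditionally on the earlier data, the current epoch has law $\mathbb P$, and (9) applies.

Suppose $\lambda>\epsilon$. Moving the rank-$L$ term in (9) to the right gives

$$\sum_{k<L}\alpha_k\mathbb P_k(\mathcal E_t=z)\,\mathbb E_k[\mu_{f(I_t)}-\mu_{I_t}\mid\mathcal E_t=z]\le\alpha_L\mathbb P_L(\mathcal E_t=z).$$

Before the switch to greedy play, the gain from deviating is thus at most $O_t\le\lambda/T$. After the switch it is at most zero. Whether the switch has occurred is $\mathcal F_t$-measurable. ∎

### A.2 Proof of Theorem 2

We analyze one epoch in three lemmas and then sum over epochs. Let

$$d_{i,t}=|\mu_i(\theta)-\mu_i(\tilde\theta_t)|,\qquad\mathcal G_t=\sigma(\theta,\mathcal E_t),\qquad v_t=\mathbb E_k[d_{I_t,t}^2\mid\mathcal G_t].$$

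The first lemma uses the confidence-set method of Russo and Van Roy (2014). It holds for any policy satisfying (8).

**Lemma A.1.** *For each $k$, we have $\sum_t\mathbb E_k[d^2_{I_t,t}]\le H$ and $\mathbb P_k(\sum_tv_t>7LH)\le3e^{-3L}$.*

*Proof.* By Hoeffding's inequality, the average of the first $N$ rewards of arm $i$ is within $\sqrt{6L/(1+N)}$ of $\mu_i(\theta)$ for all $i$ and $1\le N\le n$, except with probability $2mne^{-6L}\le e^{-5L}$. By (8), at each fixed $t$ the current averages are equally close to $\mu_i(\tilde\theta_t)$, with the same bound on the exceptional probability.

Let $N_{i,t}$ count the pulls of arm $i$ before $t$. The event

$$\mathcal C=\{d_{i,t}^2\le24L/(1+N_{i,t})\ \text{ for all } i \text{ and } t\le n\}$$

then fails with probability at most $2ne^{-5L}\le e^{-4L}$. On $\mathcal C$, we have $\sum_td^2_{I_t,t}\le24Lm(1+\ln n)\le24mL^2$. The complement contributes at most $ne^{-4L}\le e^{-3L}$ in expectation. This proves the first claim.

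For the second, we use Garsia's (1973) moment argument. Let $v'_t=\mathbb E_k[d^2_{I_t,t}\mathbf 1_{\mathcal C}\mid\mathcal G_t]$ and $V=\sum_tv'_t$. For every $t_0$, we have $\mathbb E_k[\sum_{t\ge t_0}v'_t\mid\mathcal G_{t_0}]\le H$. Also,

$$V^p\le p!\sum_{t_1\le\dots\le t_p}v'_{t_1}\cdots v'_{t_p}.$$

Summing out the last index repeatedly gives $\mathbb E_k[V^p]\le p!H^p$. Thus $\mathbb E_k[e^{V/(2H)}]\le2$, and $\mathbb P_k(V>6LH)\le2e^{-3L}$. By Markov's inequality, $\sum_t(v_t-v'_t)$ exceeds $1$ with probability at most $e^{-3L}$. ∎

The second lemma shows that the probes stay hidden.

**Lemma A.2.** *For every $k$ and $t\le n$, we have $\mathbb P_k((\theta,\mathcal E_t)\notin G_t)\le1/T$.*

*Proof.* Let $J_t$ indicate a probe, and write $q=q_t$. Given $\mathcal G_t$, the law of $X_t$ is $\nu_q$ under $\mathbb Q$. Under $\mathbb P_k$ it is $\nu_q+\mathbb E_k[J_t(\nu_{I_t}-\nu_q)\mid\mathcal G_t]$. By (1) and the triangle inequality, for each $x$,

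$$|\nu_{I_t}(x)-\nu_q(x)|\le\big(g_{I_t}(\tilde\theta_t)+g_q(\tilde\theta_t)+\eta\big)+d_{I_t,t}+\sum_iq_id_{i,t}.$$

Multiply by $J_t$ and take expectations given $\mathcal G_t$. We bound the three terms separately.

- The first contributes at most $4/(\beta\sqrt n)$, by (6) and $p_{k,t}\le4w_k\phi_t$.
- The second contributes at most $\sqrt{4v_t/B}$, by the Cauchy–Schwarz inequality.
- Given $(\theta,\tilde\theta_t,\mathcal E_t)$, a probe has probability at most $4/B\le1/2$. Hence $\mathbb E_k[\sum_iq_id^2_{i,t}\mid\mathcal G_t]\le2v_t$, and the third contributes at most $(4/B)\sqrt{2v_t}\le\sqrt{4v_t/B}$.

Evaluate $\Lambda_{k,t}$ at $(\theta,\mathcal E_t)$, so that $\Lambda_{k,1}=1$. Since $\nu_q(x)\ge\kappa$,

$$\Big|\frac{\Lambda_{k,t+1}}{\Lambda_{k,t}}-1\Big|\le u_t:=\frac1{10\sqrt L}\Big(\frac1{\sqrt n}+\sqrt{\frac{v_t}{7LH}}\Big)\le0.2.$$

By Lemma A.1, $\sum_tu_t^2\le1/(25L)$ except with probability $3e^{-3L}$.

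Given $\mathcal G_t$, the increment of $\ln\Lambda_{k,t}$ lies in an interval of length at most $2.1u_t$. Its mean is a relative entropy, which lies in $[0,u_t^2]$ by comparison with the $\chi^2$ divergence. Let $Z_t$ be the sum of the centered increments. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give

$$\mathbb P_k\Big(\max_t|Z_t|\ge0.65,\ \sum_tu_t^2\le\frac1{25L}\Big)\le2\exp\Big(-\frac{2(0.65)^2\cdot25L}{2.1^2}\Big)\le2e^{-3L}.$$

Let $\tau_k$ be the first $t$ with $\Lambda_{k,t}\notin[1/2,2]$. Since $0.65+0.04<\ln2$, we obtain $\mathbb P_k(\tau_k\le n)\le5e^{-3L}$.

Now $\Lambda_{k,t}$ is the density of $\mathbb P_k$ with respect to $\mathbb Q$ on $\mathcal G_t$, and it lies in $[0.4,2.4]$ for $t\le\tau_k$. Let $\tau=\min_j\tau_j$. Changing measure twice, and using $L\ge2$,

$$\mathbb P_k(\tau\le n)\le2.4\sum_j\mathbb Q(\tau_j\le n)\le6\sum_j\mathbb P_j(\tau_j\le n)\le30(L+1)e^{-3L}\le2^{-L}\le\frac1T.\qquad∎$$

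The third lemma shows that every rank learns. Define $W(\Pi)=\mathbb E_\Pi[\mu^*]-\max_i\mathbb E_\Pi[\mu_i]$, and let $\Pi'=\Pi(\cdot\mid D_{n+1})$.

**Lemma A.3.** *For every $k<L$, we have $\mathbb E_k[W(\Pi')]\le W(\Pi)/4+C\psi(n)$.*

*Proof.* **The chain of pools.** Fix $t$ and $(\vartheta,z)$. Define

$$h_t(s)=\max_i\sum_kw_k(s)M^i_{k,t},\qquad\xi_k(s)=M^{a_t(s)}_{k,t}-\mu_{a_t(s)}(\vartheta),$$

$$\sigma_t(s)^2=\sum_kw_k(s)\xi_k(s)^2,\qquad\Sigma_t=\int_0^L\sigma_t(s)\,ds.$$

The function $h_t$ is a maximum of finitely many continuously differentiable functions. It is therefore Lipschitz, and almost everywhere it has the derivative of the maximizing function. Since $\sum_kw_k'=0$, this derivative is $\sum_kw'_k\xi_k$.

At noninteger $s$, the two positive weights satisfy $\sum_k(w_k')^2/w_k=\pi^2$. The Cauchy–Schwarz inequality gives $|h_t'|\le\pi\sigma_t$. Since $h_t(L)=\mu^*(\vartheta)$,

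$$\mu^*(\vartheta)-h_t(s)\le\pi\Sigma_t,\qquad\forall s\in[0,L].\tag{10}$$

Moreover, $h_t(s)=\mu_{a_t(s)}(\vartheta)+\sum_kw_k\xi_k$. Thus $g_{a_t(s)}(\vartheta)\le\pi\Sigma_t+\sigma_t(s)$, and

$$\int_0^Lg_{a_t(s)}(\vartheta)\,ds\le(\pi L+1)\Sigma_t\le4L\Sigma_t.\tag{11}$$

Under $\mathbb Q$, we evaluate all functions at $(\theta,\mathcal E_t)$. We will bound

$$S=\frac1n\sum_{t=1}^n\mathbb E_{\mathbb Q}[\mathbf 1_{G_t}\Sigma_t].$$

**The errors at probed arms.** Keep only the probe rounds and apply Jensen's inequality given $(\tilde\theta_t,\mathcal E_t)$. This gives

$$\mathbb E_k[d^2_{I_t,t}]\ge\mathbb E_{\mathbb Q}\Big[\Lambda_{k,t}\int p_{k,t}\,\xi_k^2\,ds\Big]\ge\frac12\mathbb E_{\mathbb Q}\Big[\mathbf 1_{G_t}\int\phi_tw_k\xi_k^2\,ds\Big].$$

Sum over $t$ and $k<L$, noting that $\xi_L=0$. By Lemma A.1,

$$\sum_t\mathbb E_{\mathbb Q}\Big[\mathbf 1_{G_t}\int\phi_t\sigma_t^2\,ds\Big]\le2LH.\tag{12}$$

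**The frequency of probes.** Write $W=W(\Pi)$. Applying (9) with a constant map gives $\mathbb E[g_{I_t}(\theta)]\le W$. The cover is always used with conditional probability at least $1/2$, so $\mathbb E[g_{q_t}(\theta)]\le2W$. On $G_t$, the density of $\mathbb P$ with respect to $\mathbb Q$ is at least $1/2$. Hence $\mathbb E_{\mathbb Q}[\mathbf 1_{G_t}g_{q_t}]\le4W$. Together with (6) and (11), this yields

$$\sum_t\mathbb E_{\mathbb Q}\Big[\mathbf 1_{G_t}\int\frac{ds}{\phi_t}\Big]\le nL\big\{B+\beta\sqrt n\,(4S+4W+\eta)\big\}.\tag{13}$$

By the Cauchy–Schwarz inequality, $(nS)^2$ is at most the product of the right sides of (12) and (13). Using $L\ge2$, we get $S^2\le7\delta_n^2+2\delta_n(4S+4W+\eta)$. Therefore

$$S\le11\delta_n+\sqrt{8\delta_nW}+\sqrt{2\eta\delta_n}.\tag{14}$$

**The next posterior.** Let $k<L$. Given $D_t$, the sample $\tilde\theta_t$ is independent of $\theta$. Thus $(\tilde\theta_t,\mathcal E_t)$ is less informative about $\theta$ than $D_t$, which is less informative than $D_{n+1}$. By Jensen's inequality,

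$$\mathbb E_k\Big[\max_i\mathbb E_k[\mu_i\mid D_{n+1}]\Big]\ge\mathbb E_k\Big[\max_iM^i_{k,t}(\tilde\theta_t,\mathcal E_t)\Big]=\mathbb E_k[h_t(k)].$$

By (8), (10), and Lemma A.2,

$$\mathbb E_k[W(\Pi')]\le\mathbb E_k[\mu^*(\tilde\theta_t)-h_t(k)]\le2\pi\,\mathbb E_{\mathbb Q}[\mathbf 1_{G_t}\Sigma_t]+\frac1T.$$

Average over $t$ and apply (14). The lemma follows from $2\pi\sqrt{8\delta_nW}\le W/4+C\delta_n$ and $1/T\le\delta_n$. ∎

**Summing over epochs.** Let $\Pi_j$ be the posterior at the start of the epoch of length $2^j$. Let

$$W_j=\mathbb E\big[W(\Pi_j)\,\mathbf 1\{\text{no earlier epoch had rank }L\}\big].$$

Apply the incentive bounds of Section A.1 with $f$ constantly equal to the best arm under $\Pi_j$. Each round of this epoch then has regret at most $W_j+1/T$.

When $\lambda>\epsilon$, the odds $O_t$ form a nonnegative martingale under $\mathbb P(\cdot\mid K<L)$, with $O_1\le2^{-L}$. So the switch to greedy play has probability at most $2^{-L}T/\lambda\le1/T$. It adds at most $1/T$ to the bound in Lemma A.3. In both cases,

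$$W_{j+1}\le W_j/4+C\psi(2^j).$$

Since $\psi(1)\ge1$ and $\psi(n)\le\sqrt2\,\psi(2n)$, induction gives $W_j\le C\psi(2^j)$ with a larger constant. Also $\sum_{t\le n}\psi(t)\le2n\psi(n)$. Hence, whenever $2^j\le n<2^{j+1}$ and $n\le T$,

$$W_j\le C\psi(n),\qquad R_n\le Cn\psi(n).\tag{15}$$

Taking $n=T$ completes the proof. ∎

### A.3 Proof of Theorem 3

**The prior.** Set $c=1/(4096r)$, $\Delta=c\Phi/(2T)$, and $\zeta=\eta/(4r)$. Let $\nu_1$ be uniform on $\mathcal X$. If $r\ge3$, fix $x_0\in\mathcal X\cap(0,1)$. Writing $\mathbf 1_x$ for a point mass, define

$$\nu^\pm=\nu_1+\zeta\big(\mathbf 1_{x_0}-x_0\mathbf 1_1-(1-x_0)\mathbf 1_0\big)\pm\Delta(\mathbf 1_1-\mathbf 1_0).$$

The middle term is absent when $r=2$. These distributions have means $\mu_1\pm\Delta$ and give every rating probability at least $1/(2r)$.

In state $\theta^0$, arms $2,\dots,m$ all have distribution $\nu^-$. For $i\ge2$, state $\theta^i$ differs only in that arm $i$ has distribution $\nu^+$. All these states satisfy (1). The prior gives $\theta^0$ probability $32/33$ and divides the rest equally. Write $\mathbb P^i$ for the law of play in state $\theta^i$, and $\mathbb P$ for the unconditional law.

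**Incentives limit exploration.** Let $\omega_t=\mathbb P(\theta=\theta^0\mid\mathcal E_t)$. Let $\tau$ be the first $t\le T$ with $\omega_t<2/3$, or $T+1$ if there is none. Under $\mathbb P^0$, the odds $(1-\omega_t)/\omega_t$ form a nonnegative supermartingale starting at $1/32$. Hence $\mathbb P^0(\tau\le T)\le1/16$.

Let $b_t=\mathbb P^0(I_t\ne1\mid\mathcal E_t)$ and $\bar b_t=\mathbb P(I_t\ne1\mid\mathcal E_t)$. Given the record, an arm with mean $\mu_1-\Delta$ is pulled with probability at least $\omega_tb_t$. By (3), an arm with mean $\mu_1+\Delta$ is pulled with probability at least $\omega_tb_t-\lambda/\Delta$. Thus

$$\bar b_t\ge\tfrac43b_t-\lambda/\Delta\qquad\text{for }t<\tau.\tag{16}$$

Compare the laws of $X_t$ given $\mathcal E_t$ under $\mathbb P^0$ and under $\mathbb P$. By (3), their means differ by at least $\Delta b_t-\lambda$. If $r\ge3$, their masses at $x_0$ differ by $\zeta(\bar b_t-b_t)$. Their total variation distance is therefore at least $\max\{\Delta,\zeta\}\,\ell_t$, where

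$$\ell_t=(b_t/3-\lambda/\Delta)_+\mathbf 1\{t<\tau\}.$$

Since $\mathbb P\ge\frac{32}{33}\mathbb P^0$, the relative entropy of the whole record under $\mathbb P^0$ with respect to $\mathbb P$ is at most $\ln(33/32)\le1/32$. The chain rule and Pinsker's inequality give

$$2\max\{\Delta,\zeta\}^2\sum_t\mathbb E^0[\ell_t^2]\le\frac1{32}.$$

Let $N=\mathbb E^0[\#\{t<\tau:I_t\ne1\}]$. By the Cauchy–Schwarz inequality,

$$N\le\frac{3\lambda T}\Delta+\frac{\sqrt T}{\max\{\Delta,\zeta\}}.\tag{17}$$

We claim that

$$\Delta^2N\le8cm=\frac m{512r}.\tag{18}$$

If $\Phi/2\le\sqrt{mT}$, this follows from $N\le T$. Otherwise, the definition of $\Phi$ gives $\lambda T\Delta\le cm$. It also gives either $\Delta\sqrt T\le cm$ or $\Delta^2\sqrt T\le c^2\eta m\le cm\zeta$. Then (17) yields $\Delta^2N\le4cm$.

**Limited exploration causes regret.** If $N\ge T/16$, state $\theta^0$ alone contributes regret at least $2\Delta T/33$. So assume $N<T/16$. We use the standard change of measure for bandits (Lattimore and Szepesvári, 2020, Chapter 15).

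Let $U$ be the event of no background learning, which has probability at least $1/2$ in every state. Let $N_i=\mathbb E^0[\#\{t<\tau:I_t=i\}\mid U]$, so that $\sum_{i\ge2}N_i\le2N$.

On $U$, the designer chooses arms by the same rule in every state, and $\{t<\tau\}$ is determined by the data before round $t$. Consider the laws of the data from rounds $t<\tau$ under $\mathbb P^0(\cdot\mid U)$ and $\mathbb P^i(\cdot\mid U)$. By the chain rule, their relative entropy is

$$N_i\,\mathrm{KL}(\nu^-\|\nu^+)\le16r\Delta^2N_i.$$

By (18), its average over $i\ge2$ is at most $64r\Delta^2N/m\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $F_i=T^{-1}\#\{t<\tau:I_t\ne i\}$, a function of these data with values in $[0,1]$. We have

$$\mathbb E^0[F_i\mid U]\ge1-\mathbb P^0(\tau\le T\mid U)-\frac{N_i}T\ge1-\frac18-\frac18=\frac34.$$

Hence the average of $\mathbb E^i[F_i\mid U]$ over $i\geq 2$ is at least $1/2$. In state $\theta^i$, every arm other than $i$ loses at least $\Delta$. Therefore $R_T\ge\frac1{33}\cdot\frac12\cdot\frac12\,\Delta T=c\Phi/264$. ∎

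### A.4 Proof of Theorem 4

**No disclosure.** Run CRP with an empty record and $\phi_t\equiv1/8$. Then $\Lambda_{k,t}\equiv1$, so $G_t$ always holds, and Section A.1 is unchanged. From (12) and the Cauchy–Schwarz inequality, $S\le4L\sqrt{H/n}$. The rest of Section A.2 then gives regret $\tilde O(\sqrt{mT})$.

For the lower bound, use the prior of Section A.3 with $\Delta=c\min\{1,\sqrt{m/T}\}$. Here $\tau=T+1$, and (18) follows from $N\le T$. The last part of that section applies.

**Full disclosure, upper bound.** Greedy play satisfies (2) and has regret at most $T$, so assume $\lambda>0$. Draw $\tilde\theta_t\sim\Pi(\cdot\mid D_t)$, and let $A_t$ be its best arm. Let

$$\gamma_t=\mathbb E[\mu^*(\theta)-\mu_{A_t}(\theta)\mid D_t]=\mathbb E[\mu_{A_t}(\tilde\theta_t)-\mu_{A_t}(\theta)\mid D_t].$$

Recommend $A_t$ with probability $p_t=\min\{1,\lambda/\gamma_t\}$, and the greedy arm otherwise.

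Given $D_t$, the recommendation is independent of $\theta$. So the gain from deviating is at most $p_t\gamma_t\le\lambda$, and the regret of the round is at most $\gamma_t$. By Jensen's inequality and Lemma A.1, $\sum_t\mathbb E[p_t\gamma_t^2]\le H$. Since $\gamma_t\le\sqrt{p_t\gamma_t^2}+p_t\gamma_t^2/\lambda$, we obtain $R_T\le\sqrt{TH}+H/\lambda$.

**Full disclosure, lower bound.** Follow Section A.3 with $\Phi=\min\{T,\sqrt{mT}+m/\lambda\}$. The record now shows whether $I_t\ne1$. Suppose $t<\tau$ and $b_t>6\lambda/\Delta$. Then (16) gives $\bar b_t\ge7b_t/6$, so round $t$ contributes relative entropy at least

$$\frac{(\bar b_t-b_t)^2}{2\bar b_t}\ge\frac{b_t}{84}.$$

The total is at most $1/32$, so $N\le6\lambda T/\Delta+3$. Together with $N\le T$, this gives (18), and the rest is unchanged.

**Ratings without full support.** Take $\nu_1$ uniform on $\mathcal X\setminus\{x_0\}$ and $\zeta=1/(4r)$. Given the record, the rating $x_0$ has probability $\zeta b_t$ under $\mathbb P^0$ and $\zeta\bar b_t$ under $\mathbb P$. The preceding argument, applied to the ratings alone, gives $N\le6\lambda T/\Delta+3/\zeta$. This again yields (18). ∎

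### A.5 Proof of Theorem 6

In this proof, $(I_n,X_n)_{n\le T}$ denotes the CRP process indexed by acceptances. Let $N_t$ be the number of acceptances before agent $t$, who is thus offered $I_{N_t+1}$. By induction on $t$, the event $\{N_t=n'\}$ is determined by $X_1,\dots,X_{n'}$. By Theorem 1, every agent with cost at most $\mu_1-\lambda$ accepts. Hence $N_t\ge n:=\lfloor\rho(t-1)\rfloor$.

Suppose $n\ge1$, and let $j$ satisfy $2^j\le n<2^{j+1}$. Let $\hat a$ be the best arm under $\Pi_j$, so that $\mathbb E[g_{\hat a}]=W_j$. Let $\bar X_n$ be the average of the first $n$ ratings, and let $A=\{\bar X_n\ge c_t\}$.

Agent $t$ does at least as well as she would by accepting exactly on $A$. For every $n'\ge n$, both $\hat a$ and $A\cap\{N_t=n'\}$ are $\mathcal F_{n'+1}$-measurable. Apply Theorem 1 on each of these events and sum. Her expected payoff is at least

$$\mathbb E[(\mu_{\hat a}-c_t)\mathbf 1_A]-\frac1T\ge\mathbb E[(\mu^*-c_t)\mathbf 1_A]-W_j-\frac1T.$$

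Next, $(\mu^*-c_t)_+-(\mu^*-c_t)\mathbf 1_A\le|\mu^*-\bar X_n|$. Since $X_s-\mu_{I_s}$ are bounded martingale differences,

$$\mathbb E|\mu^*-\bar X_n|\le\frac{R_n}n+\frac1{\sqrt n}.$$

By (15), the regret of agent $t$ is at most $C\psi(n)$.

Each value of $n$ arises for at most $2/\rho$ agents. The agents with $1\le n\le\rho T$ therefore contribute at most $CT\psi(\rho T)$. Those with $n=0$ contribute at most $\min\{T,2/\rho\}\le2T\psi(\rho T)$. ∎
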